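\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Conv}{Conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\title{Calibrating Interval Evidential Classifiers without an Oracle Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval Deep Evidential Classification (IDEC), due to Caprio, Manchingal and
Cuzzolin, surrounds the prediction of one network with a credal set whose radius
is calibrated against a reference model. Their main theorem bounds the expected
approximation error of the calibrated set. Its proof is the standard one in
conformal risk control: it constructs a second, oracle radius from the
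calibration and test inputs together, and transfers a guarantee from that radius
to the deployed one. In this paper, we prove the theorem at full strength
without this construction. We leave out each input in turn and take the smallest
of the resulting radii. The calibration criterion for that one radius already
bounds the sum of all the held-out errors. The same line proves the general
conformal risk control guarantee. We also obtain the decision interpretation of
the error and its explicit formula from a single clipping argument, with no
minimax theorem or projection lemma.
\end{abstract}

\section{Introduction}

A classifier can express doubt about its own class probabilities by reporting a
credal set, that is, a closed convex set of distributions \citep{walley}.
Building such a set from several networks is expensive. Interval Deep Evidential
Classification (IDEC) \citep{cmc} evaluates a single network and places an
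interval of measures \citep{derobertis} around its output. The radius of the
interval is chosen offline, so that the interval comes close to containing the
credal set of a more costly reference model.

The guarantee behind this procedure is Theorem~5.8 (Expected Reference
Approximation Control) of \citet{cmc}, the result announced in their abstract.
Under exchangeability, the expected approximation error at a new input does not
exceed a budget chosen by the user. We give a simpler proof of this theorem,
whose statistical content is the single inequality \eqref{eq:key}. The other two
theorems of that paper, on entropy bounds and on counterexamples to containment,
are independent of it and are not considered here.

\paragraph{Conformal Risk Control and Related Approaches.}
The calibration rule is an instance of conformal risk control \citep{crc}. The
simplest earlier proof known to us is that of \citet[Theorem~1]{crc}, which
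\citet{cmc} follow. It introduces an oracle threshold, defined by a second
optimisation problem that also involves the test loss. \citet{feldman} use an
oracle threshold in the same way to treat risk functionals other than the mean.

The closest work concerns held-out losses.
\citet[Theorem~1 and Proposition~1]{nonmonotone} writes the risk as the expected
average of the losses obtained by leaving out one observation at a time, and
then bounds each of them by the corresponding loss of the oracle.
\citet[Lemma~3.1]{bai} show that a deterministic bound on the sum of held-out
losses is necessary and sufficient for a symmetric rule to be valid. They use
this to improve rules already known to be valid, and note that the standard rule
can also be justified through conformal e-values. The passage from held-out
losses to expected risk is therefore known. What we add is a direct bound on
their sum, which we have not seen elsewhere. Inspecting one extremal index is a
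familiar device for rank-based p-values; compare the weighted inequality of
\citet[Lemma~A1]{harrison}.

Our secondary argument clips a likelihood ratio from both sides. This idea goes
back to robust testing \citep{huber}, and \citet{gour} uses it to minimise
divergences over total variation balls.

\paragraph{Contributions and structure of the paper.}
The contributions are proofs; the statements about IDEC are due to \citet{cmc}.
\begin{itemize}
\item \textbf{Calibration without an oracle.}
We prove the calibration theorem from the definitions, with its original
assumptions and constants. No second threshold is defined, shown to be feasible
or compared with the first.

\item \textbf{One argument for the meaning and the value of the error.}
\citet{cmc} interpret the error through minimax duality, and compute it
separately through a projection lemma and an inversion. We obtain both results
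from one cycle of inequalities. This part is not needed for the calibration
theorem.
\end{itemize}

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:main} contains the
complete proof of the theorem and compares it with the oracle argument.
Section~\ref{sec:decisions} treats decision risks, with the proof in
Appendix~\ref{app:proofs}, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

We recall the objects introduced by \citet[Section~5]{cmc}.

\subsection{Intervals of Measures and the Approximation Error}

Let $\Delta^{k-1}$ be the set of probability vectors on
$\mathcal Y=\{1,\ldots,k\}$, and let $\TV(q,p)=\frac12\sum_y|q_y-p_y|$.
Inequalities between vectors are coordinate-wise, and $v(A)=\sum_{y\in A}v_y$.

\begin{definition}[IDEC Credal Set]
For a strictly positive $\pi\in\Delta^{k-1}$ and $0\leq\rho<\infty$, put
\[
\mathcal K_\rho(\pi)=\left\{\frac{v}{v(\mathcal Y)}:\pi\leq v\leq e^\rho\pi\right\},
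\qquad
\mathcal K_\infty(\pi)=\Delta^{k-1}.
\]
\end{definition}

At an input $x$, the network supplies a strictly positive vector $\pi(x)$. The
reference model supplies probability vectors $q^1(x),\ldots,q^J(x)$, which may
have zero entries, with convex hull $\mathcal P_{\mathrm{ref}}(x)$. All these
vectors are measurable in $x$.

\begin{definition}[Approximation Error]
For $\rho\in[0,\infty]$, put
\[
\delta_\rho(q,\pi)=\min_{p\in\mathcal K_\rho(\pi)}\TV(q,p),
\qquad
D_\rho(x)=\max_{q\in\mathcal P_{\mathrm{ref}}(x)}\delta_\rho(q,\pi(x)).
\]
\end{definition}

We have $0\leq D_\rho(x)\leq1$ and $D_\infty(x)=0$. Since the sets
$\mathcal K_\rho(\pi)$ are nested, $D_\rho(x)$ is nonincreasing in $\rho$.

\subsection{The Calibration Rule}

Fix $m\geq1$ and a budget $\zeta\in[0,1)$. Given calibration inputs
$X_1,\ldots,X_m$, call a radius $\rho\geq0$ \emph{feasible} if
\begin{equation}\label{eq:criterion}
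1+\sum_{i=1}^mD_\rho(X_i)\leq(m+1)\zeta.
\end{equation}
If $\zeta>1/(m+1)$, the selected radius $\hat\rho_\zeta$ is the infimum of the
feasible radii. Otherwise, $\hat\rho_\zeta=\infty$. The predictors and the budget
are determined by the information $\mathcal F_{\mathrm{fit}}$ available before
calibration. We work conditionally on $\mathcal F_{\mathrm{fit}}$ and so regard
them as fixed.

\section{Calibration without an Oracle Radius}\label{sec:main}

We first prove the theorem, and then identify the steps of the earlier proofs
that have been removed.

\subsection{The Guarantee and its Proof}

\begin{theorem}[Expected Reference Approximation Control; \citealp{cmc}]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textnormal{(i)}] If $\zeta>1/(m+1)$, then $\hat\rho_\zeta$ is finite and
is the smallest feasible radius.
\item[\textnormal{(ii)}] If $X_1,\ldots,X_{m+1}$ are exchangeable given
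$\mathcal F_{\mathrm{fit}}$, then, for every $\zeta\in[0,1)$,
\[
\mathbb E\left[D_{\hat\rho_\zeta}(X_{m+1})\mid\mathcal F_{\mathrm{fit}}\right]
\leq\zeta.
\]
\end{enumerate}
\end{theorem}

Part (i) says that the rule returns a radius meeting its own criterion. For part
(ii), we let each input play the role of the new one. The criterion for the
smallest radius so obtained accounts for $m$ of the held-out errors, and its
additional $1$ accounts for the last.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\zeta\leq1/(m+1)$, the error is $D_\infty=0$. Assume $\zeta>1/(m+1)$.

(i) The members of $\mathcal K_\rho(\pi)$ are the normalisations of
$(\pi_ye^{\rho u_y})_y$ with $u\in[0,1]^k$, and those of
$\mathcal P_{\mathrm{ref}}$ are $\sum_sw_sq^s$ with $w\in\Delta^{J-1}$. Thus
$D_\rho$ is a max--min of a continuous function over fixed compact sets, and is
continuous in $(\rho,\pi,q^1,\ldots,q^J)$. For $a=(e^\rho-1)\min_y\pi_y$ and any
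$q\in\Delta^{k-1}$, we have $(\pi+aq)/(1+a)\in\mathcal K_\rho(\pi)$, so
$D_\rho\leq1/(1+a)\to0$ as $\rho\to\infty$. The finite feasible radii therefore
form a nonempty closed half-line, proving (i). In particular,
$\hat\rho_\zeta\leq t$ exactly when $t$ is feasible, so $\hat\rho_\zeta$ and
$D_{\hat\rho_\zeta}(X_{m+1})$ are measurable.

(ii) For $1\leq i\leq m+1$, let $\rho_i$ be the radius selected from the $m$
inputs other than $X_i$, and let $\rho_j$ be the smallest of these radii. Then
\begin{equation}\label{eq:key}
\sum_{i=1}^{m+1}D_{\rho_i}(X_i)
\;\leq\;1+\sum_{i\neq j}D_{\rho_j}(X_i)
\;\leq\;(m+1)\zeta,
\end{equation}
first because $D$ is nonincreasing and at most one, and then because $\rho_j$ is
feasible for the inputs that selected it. By exchangeability, each of the $m+1$
terms on the left has the same conditional expectation as the last, which is
$D_{\hat\rho_\zeta}(X_{m+1})$.
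\end{proof}

\subsection{Comparison with the Oracle Argument}\label{sec:comparison}

Any proof of the theorem must establish part (i). The earlier proofs of part (ii)
then go through the following steps.
\begin{enumerate}
\item Define the oracle radius
$\rho^\circ=\inf\{\rho:\sum_{i=1}^{m+1}D_\rho(X_i)\leq(m+1)\zeta\}$.
\item Use right-continuity to show that $\rho^\circ$ meets this second criterion.
\item Show that the first criterion implies the second, so that
$\rho^\circ\leq\hat\rho_\zeta$.
\item Use the symmetry of $\rho^\circ$ and exchangeability to bound the risk of
the oracle.
\item Transfer this bound to $\hat\rho_\zeta$ by monotonicity.
\end{enumerate}
The version of \citet{nonmonotone} uses the radii $\rho_i$ in addition to
$\rho^\circ$.

In \eqref{eq:key} there is one rule, one criterion and one expected loss. The
second optimisation problem is replaced by the minimum of $m+1$ numbers. This
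minimum is automatically attained, lies below every $\rho_i$, and is feasible
because it is an output of the rule. Ties are harmless, and $j$ need not be
chosen measurably, since it occurs at neither end of \eqref{eq:key}.

The omitted steps have not been moved into part (i). Inequality \eqref{eq:key}
uses only feasibility, and so it applies to losses with no continuity and to
rules that are neither minimal nor symmetric.

\begin{proposition}[Risk Control for Any Feasible Rule]\label{prop:general}
Let $\Lambda$ be a totally ordered set with greatest element $\lambda_{\max}$.
Let $\ell(z,\lambda)\leq b<\infty$ be a real loss, nonincreasing in $\lambda$,
with $\ell(z,\lambda_{\max})\leq\zeta$ for every $z$. Suppose that
$\mathcal A(z_1,\ldots,z_m)$ is always either $\lambda_{\max}$ or some $\lambda$
satisfying $b+\sum_{i=1}^m\ell(z_i,\lambda)\leq(m+1)\zeta$, and that
$\ell(z_{m+1},\mathcal A(z_1,\ldots,z_m))$ is measurable. Then, for exchangeable
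$Z_1,\ldots,Z_{m+1}$,
\[
\mathbb E\,\ell\bigl(Z_{m+1},\mathcal A(Z_1,\ldots,Z_m)\bigr)\leq\zeta.
\]
\end{proposition}

Taking $\mathcal A$ to be the smallest feasible parameter gives the guarantee of
\citet[Theorem~1]{crc}. In the generality of the proposition, step~2 above is
false. For example, take $\Lambda=[0,1]$,
$\ell(z,\lambda)=\mathbf 1\{\lambda=0\}$ and $1/(m+1)\leq\zeta<1$. Every positive
parameter is feasible, while the oracle infimum is zero and has risk one. The
oracle argument needs a repair in such a case, whereas \eqref{eq:key} is
unchanged.

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $\lambda_i$ be the output of $\mathcal A$ on the list with $Z_i$ deleted,
and let $\lambda_j$ be the smallest output. Then
$\sum_{i=1}^{m+1}\ell(Z_i,\lambda_i)\leq(m+1)\zeta$. This holds term by term if
$\lambda_j=\lambda_{\max}$, and otherwise it is \eqref{eq:key} with $b$ in place
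of $1$. Moving $Z_i$ to the end of the list is a permutation, so all terms have
the same law. They are bounded above, and we may take expectations.
\end{proof}

\section{Decision Risks and the Explicit Error}\label{sec:decisions}

We now turn to the results that give Theorem~\ref{thm:main} its meaning for
decisions and make its criterion computable. For a credal set $\mathcal C$ and
$f\in\mathbb R^k$, write $h_{\mathcal C}(f)=\max_{p\in\mathcal C}p^\top f$ for the
worst case expectation of $f$.

\begin{proposition}[Dual and Explicit Forms of the Error; \citealp{cmc}]
\label{prop:dual}
Let $q,\pi\in\Delta^{k-1}$, with $\pi$ strictly positive. Let $0\leq\rho<\infty$
and $r=e^{-\rho}$. Order the labels so that $q_y/\pi_y$ is nondecreasing. For a
nonempty initial segment $A$ and a nonempty final segment $B$, put
\[
\Phi(A,B)=\frac{r\pi(A)q(B)-\pi(B)q(A)}{r\pi(A)+\pi(B)}.
\]
Then, with $[z]_+=\max\{z,0\}$,
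\begin{equation}\label{eq:three}
\delta_\rho(q,\pi)
=\max_{f\in[0,1]^k}\left\{q^\top f-h_{\mathcal K_\rho(\pi)}(f)\right\}
=\max_{A,B}\,[\Phi(A,B)]_+.
\end{equation}
Moreover, for every input $x$ and every $\rho\in[0,\infty]$,
\begin{equation}\label{eq:decision}
D_\rho(x)
=\max_{f\in[0,1]^k}
\left\{h_{\mathcal P_{\mathrm{ref}}(x)}(f)-h_{\mathcal K_\rho(\pi(x))}(f)\right\}
=\max_{1\leq s\leq J}\delta_\rho(q^s(x),\pi(x)).
\end{equation}
\end{proposition}

By \eqref{eq:decision} and Theorem~\ref{thm:main}, the largest amount by which
calibrated IDEC understates a worst case reference risk, over losses in $[0,1]$,
has expectation at most $\zeta$. The proposition contains Proposition~5.6 and the
distance formula of Proposition~5.7 in \citet{cmc}. Appendix~\ref{app:proofs}
proves them together by exhibiting a closest distribution and a loss vector that
certifies it. The inverse radius formula follows by rearrangement.

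\section{Discussion and Conclusion}\label{sec:concl}

We have shown that the calibration criterion of IDEC implies its own guarantee
when it is applied to the subsample with the smallest selected radius. The
earlier proof was already short, and boundedness, monotonicity and
exchangeability remain the ingredients. The simplification is the removal of the
oracle, together with the separate facts that had to be proved about it. It
applies equally to conformal risk control in general.

The procedure and its numerical guarantee are unchanged. In particular, the bound
is an average over the calibration sample and the new input, and it measures
agreement with the reference model rather than with the true label distribution.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Write $\mathcal K=\mathcal K_\rho(\pi)$, and call the three quantities in
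\eqref{eq:three} $\delta$, $W$ and $M$. We show that
$\delta\geq W\geq M\geq\delta$. Given segments $A$ and $B$, we use the weight
$w=r\pi(A)/(r\pi(A)+\pi(B))\in(0,1)$, which satisfies
\begin{equation}\label{eq:weights}
w\,\pi(B)/r=(1-w)\,\pi(A),
\qquad
\Phi(A,B)=w\,q(B)-(1-w)\,q(A).
\end{equation}

For $p\in\mathcal K$ and $f\in[0,1]^k$, we have
$q^\top f-h_{\mathcal K}(f)\leq(q-p)^\top f\leq\TV(q,p)$. Hence $\delta\geq W$.

Next, let $g=w\mathbf 1_B-(1-w)\mathbf 1_A$. If $\pi\leq v\leq\pi/r$, then
$v^\top g\leq0$ by \eqref{eq:weights}, so $h_{\mathcal K}(g)\leq0$. The vector
$f=g+(1-w)\mathbf 1_{\mathcal Y}$ lies in $[0,1]^k$, and
\[
q^\top f-h_{\mathcal K}(f)=q^\top g-h_{\mathcal K}(g)\geq\Phi(A,B).
\]
Since $f=0$ gives $W\geq0$, it follows that $W\geq M$.

Finally, clip each $q_y$ to the interval $[t\pi_y,t\pi_y/r]$. The total mass of
the clipped vector is continuous in $t$, at most one at $t=r$, and at least one
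at $t=1$. For some $t\in[r,1]$ it is therefore a probability vector $p$, and
$p\in\mathcal K$ because $\pi\leq p/t\leq\pi/r$. If $p=q$, then $\delta=0\leq M$.
Otherwise, the sets $A=\{y:q_y<t\pi_y\}$ and $B=\{y:q_y>t\pi_y/r\}$, on which mass
was added and removed, are nonempty initial and final segments, and
\[
\TV(q,p)=t\pi(A)-q(A)=q(B)-t\pi(B)/r.
\]
Average these two expressions with weights $1-w$ and $w$. By \eqref{eq:weights},
$t$ cancels and $\TV(q,p)=\Phi(A,B)$. Thus $\delta\leq M$, proving
\eqref{eq:three}.

For finite $\rho$, maximise the first equality in \eqref{eq:three} over
$q\in\mathcal P_{\mathrm{ref}}(x)$, or over $q\in\{q^1(x),\ldots,q^J(x)\}$. In both
cases the maximum of $q^\top f$ is $h_{\mathcal P_{\mathrm{ref}}(x)}(f)$, which
gives \eqref{eq:decision}. For $\rho=\infty$, all three terms in
\eqref{eq:decision} are zero.
\end{proof}

\paragraph{The Inverse Radius.}
A tolerance $\xi\geq\TV(q,\pi)$ is met at radius zero. For
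$0\leq\xi<\TV(q,\pi)$, put
\[
t_\xi=\min_A\frac{q(A)+\xi}{\pi(A)},
\qquad
u_\xi=\max_B\frac{q(B)-\xi}{\pi(B)},
\]
over the same segments. The choices $A=\{y:q_y<\pi_y\}$ and $B=\{y:q_y>\pi_y\}$
show that $t_\xi<1<u_\xi$. Rearranging $\Phi(A,B)\leq\xi$ in \eqref{eq:three}
shows that $\delta_\rho(q,\pi)\leq\xi$ exactly when $ru_\xi\leq t_\xi$. The
smallest such radius is $\log(u_\xi/t_\xi)$ if $t_\xi>0$, and there is no finite
one if $t_\xi=0$. This is the remaining assertion of Proposition~5.7 in
\citet{cmc}.

\end{document}
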